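\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\oPhi}{\overline{\Phi}}
\newenvironment{proof}{\noindent\textbf{Proof.} }{\hfill$\square$\medskip}

\begin{document}
\title{\bfseries\large Stable limits and convex reduction for high-level moving excursions of positively correlated spatiotemporal Gaussian random fields}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sojourn measures above a level $u(T)\to\infty$, with $u^2(T)=o(\log T)$, are studied for long-range dependent stationary Gaussian fields whose covariance is non-negative and tends to zero. Leonenko and Ruiz-Medina proved asymptotic normality when the product $\Theta(T)$ of $u^2(T)$ and the largest long-lag correlation tends to zero. We show how far this hypothesis can be relaxed. For every such level that grows regularly, however slowly, a smooth covariance is constructed for which the sojourn measure above $\theta u(T)$ is asymptotically normal if $0<\theta<1/2$, and stable of index $1/\theta$ if $\theta>1/2$. In this construction $\Theta(T)$ can grow arbitrarily slowly, whereas a bounded $\Theta(T)$ forces all limit laws to have finite variance. With no hypothesis on $\Theta(T)$, the sojourn measure is shown to be equivalent, in Kolmogorov distance, to a convex functional of the field. Every limit law under affine normalization is therefore a convex image of the normal law. In particular, a non-Gaussian stable law can occur if and only if it is totally skewed to the right.
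\end{abstract}

\section{Introduction}

\subsection{Connections with Statistical Physics}
The volume of an excursion set is the first Minkowski functional of a random field. Its fluctuations under a Gaussian model are used to calibrate morphological tests of Gaussianity. At a high level $u$, a small shift $y$ of the field multiplies the exceedance probability by about $e^{uy}$. The volume then resembles a partition function, with the level as inverse temperature and the weak persistent components of the field as energies.

In the random energy model \cite{Derrida}, the partition function has Gaussian fluctuations below half the critical inverse temperature, and stable fluctuations above that value \cite{BKL,BBM}. We show that the same transition can take place in the excursion volume of a single stationary Gaussian field, at levels far below its maximum.

\subsection{State of the art}
At a fixed level, sojourn measures under long-range dependence (LRD) are governed by the reduction principle of \cite{Taqqu,DM}. See \cite{IL,MS} for random fields, and \cite{LMNP} for recent results on fixed functionals in the Gneiting class. Rising levels were studied by Berman \cite{Berman79,Berman92}; see also \cite{IL}. Rates of normal approximation under weak dependence are given in \cite{Pham}, and Poisson approximations at high and intermediate levels in \cite{Piterbarg}. At the level of the maximum, correlations of order $1/\log t$ produce a lognormal intensity \cite{MY}. Stable limits for Gaussian subordination are known when the subordinating function itself has heavy tails \cite{SH}, which is not the case for an indicator.

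The closest work is that of Leonenko and Ruiz-Medina \cite{LR}. Their Theorem 4 gives a central limit theorem for the sojourn measure $M(T)$ of a positively correlated spatiotemporal LRD field above a level $u(T)\to\infty$. It rests on their Condition 6, which has two parts:
\[
u^2(T)=o(\log T),\qquad \Theta(T):=u^2(T)\sup_{B_T}C\to0 .
\]
Here $C$ is the covariance, and $B_T$ is the set of lags exceeding certain powers of $T$. Under these assumptions, $M(T)$ reduces to a linear functional of the field.

\subsection{Our contribution}
We keep the other assumptions of \cite{LR} (\textbf{Conditions 1--3} below) and relax the one on $\Theta(T)$. Limit laws are understood under arbitrary normalizations $(M(T)-b_T)/a_T$, with $a_T>0$.
\begin{itemize}
\item With no assumption on $\Theta(T)$, the sojourn measure reduces to a \emph{convex} functional of the field (Theorem \ref{red}). Every limit law is a convex image of the normal law. It has a sub-Gaussian left tail, and it is normal if it is symmetric (Theorem \ref{laws}). These results also cover a range of levels with $u^2(T)$ of order $\log T$.
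\item If $\Theta(T)$ is bounded, every limit law has finite variance (Theorem \ref{laws}). Normality can fail however small the bound is (Example 1).
\item If $\Theta(T)$ is allowed to diverge, however slowly, all stable laws that are totally skewed to the right occur (Theorem \ref{main}). This holds for every level satisfying the monotonicity assumptions of \textbf{Condition 4}, and such levels can be arbitrarily slow. By Theorem \ref{laws}, no other non-Gaussian stable law occurs.
\end{itemize}
Along a sequence of windows, stable limits also occur for covariances that decrease in both lags, with no regularity assumption on the level (Theorem \ref{mono}). We are not aware of earlier stable limits for these sojourn measures, or of a restriction on their limit laws that needs no decay rate for the covariance. We do not claim that every convex image of the normal law is a limit.

In the stable regime, the standard deviation of $M(T)$ is much larger than its typical fluctuations, so a comparison of variances in the Hermite expansion is not enough. The reduction is proved instead by measuring errors against the random norm of a gradient.

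Section \ref{pre} fixes the conditions and recalls the tools. The reduction theorem is proved in Section \ref{sred}, and its consequences are drawn in Section \ref{slaws}. Section \ref{scon} contains the construction and the examples. Spherical fields are treated in Section \ref{ssph}.

\section{Preliminaries}\label{pre}
Let $K\subset\R^d$ be a convex body containing $0$, let $\gamma\ge0$, and put $D_T=T^\gamma K\times[0,T]$. Points of $\R^d\times\R$ are written $p=(x,t)$ and $p'=(x',t')$. Throughout, $\zeta$ is a standard normal variable, with density $\phi$ and distribution function $\Phi=1-\oPhi$. The signs $\lesssim$ and $\asymp$ denote one-sided and two-sided bounds up to constant factors.

\medskip
\noindent\textbf{Condition 1.} $Z$ is a measurable, mean-square continuous, centered Gaussian field with unit variance, homogeneous and isotropic in space and stationary in time, and $C(p)=\E[Z(0)Z(p)]\ge0$.

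\medskip
Define
\[
M(T)=\int_{D_T}\I_{Z(p)\ge u(T)}\,dp,\qquad \sigma^2(T)=\int_{D_T}\int_{D_T}C(p-p')\,dp\,dp'.
\]
The next condition is Condition 4 of \cite{LR} for Hermite rank one.

\medskip
\noindent\textbf{Condition 2.}
\begin{itemize}
\item[(i)] $C(p)\to0$ as $\|p\|\to\infty$.
\item[(ii)] $\sigma^2(T)/(|D_T|\,T^{\delta_1+\gamma d\delta_2})\to\infty$ for some $\delta_1,\delta_2\in(0,1)$.
\end{itemize}

\noindent\textbf{Condition 3.} $u(T)\to\infty$ and $u^2(T)=o(\log T)$.

\medskip
For $\beta_i\in(0,\delta_i)$, $i=1,2$, put
\[
B_T=\{(x,t);\ |t|\ge T^{\beta_1}\mbox{ or }\|x\|\ge T^{\gamma\beta_2}\},\qquad \Theta(T)=u^2(T)\sup_{B_T}C .
\]
When $\gamma=0$, the clause on $\|x\|$ is omitted.

We represent $Z(p)$ as the value of an isonormal process at a unit vector $e_p$ of a separable Hilbert space $\mathfrak H$, so that $\langle e_p,e_{p'}\rangle=C(p-p')$. Let $\nabla$ be the Malliavin derivative and $\delta$ its adjoint. Norms of tensors are Hilbert--Schmidt norms. For $F\in\mathbb D^{1,4}$ and $V\in\mathbb D^{1,4}(\mathfrak H)$,
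\begin{equation}\label{div}
F\delta(V)=\delta(FV)+\langle\nabla F,V\rangle,\qquad
\E\,\delta(V)^2\le\E\|V\|^2+\E\|\nabla V\|^2
\end{equation}
(see Section 1.3 of \cite{Nualart}). We also use the Poincar\'e inequality $\Var F\le\E\|\nabla F\|^2$, and Gaussian concentration \cite{Bogachev}: if $\|\nabla F\|\le L$, then
\begin{equation}\label{conc}
P(\pm(F-\E F)\ge y)\le e^{-y^2/(2L^2)},\qquad y\ge0 .
\end{equation}

Let $\mathcal C$ be the class of laws of $\chi(\zeta)$, with $\chi:\R\to\R$ non-decreasing and convex. Equivalently, a law belongs to $\mathcal C$ if its quantile function composed with $\Phi$ is convex. This class is closed under increasing affine maps. It is also closed under weak convergence, since quantile functions then converge on a dense set. Ehrhard's inequality \cite{Ehrhard} states that, for a Gaussian measure $\mathbf P$ on $\R^N$, convex Borel sets $S_0,S_1$ and $0<\lambda<1$,
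\[
\Phi^{-1}\big(\mathbf P((1-\lambda)S_0+\lambda S_1)\big)\ge(1-\lambda)\Phi^{-1}(\mathbf P(S_0))+\lambda\Phi^{-1}(\mathbf P(S_1)).
\]
Applied to sublevel sets, it gives the known fact that a convex function of a Gaussian vector has its law in $\mathcal C$. This fact is used for small deviations in \cite{PV}.

\section{Convex reduction theorem for spatiotemporal random fields with LRD}\label{sred}
Let
\[
q(s)=e^{2s}\quad(s\le0),\qquad q(s)=4e^{s/2}-3\quad(s\ge0).
\]
This function is increasing, convex and continuously differentiable. For $u\ge1$, put
\[
G(z)=G_u(z)=c_u\,q(u(z-u)),
\]
where $c_u$ is chosen so that $\E G(\zeta)=\oPhi(u)$. The identity
\begin{equation}\label{tilt}
\phi(u+s/u)=\phi(u)\,e^{-s-s^2/(2u^2)}
\end{equation}
shows that $c_u\asymp1$. Using also $q'(s)^2\le4e^s$, we obtain
\begin{equation}\label{G}
0<G\le\frac{2G'}{u},\qquad 0\le G''\le2uG',\qquad
\E G'(\zeta)\asymp\phi(u),\qquad \E G'(\zeta)^2\lesssim u^2\phi(u).
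\end{equation}
Let $(\zeta,\zeta_r)$ be a standard normal pair with correlation $r\ge0$. The derivative in $r$ of $\E[G'(\zeta)G'(\zeta_r)]$ is $\E[G''(\zeta)G''(\zeta_r)]$. Hence, by (\ref{G}),
\begin{equation}\label{price}
\E[G'(\zeta)G'(\zeta_r)]\le e^{4u^2r}\,(\E G'(\zeta))^2 .
\end{equation}

With $u=u(T)$, and often omitting $T$ from the notation, define
\[
A(T)=\int_{D_T}G(Z(p))\,dp,\qquad
Q_j=\int_{D_T}\int_{D_T}C^j(p-p')\,G'(Z(p))G'(Z(p'))\,dp\,dp',
\]
\[
W=\sqrt{Q_1}=\|\nabla A\|,\qquad \kappa=Q_2/Q_1\in[0,1],\qquad \Lambda=1+u\sqrt{\E\kappa}.
\]
The Kolmogorov distance between $M(T)$ and $A(T)$ is at most
\[
\Delta(T)=\sup_{y\in\R}P\big(\I_{M(T)\le y}\ne\I_{A(T)\le y}\big).
\]

\begin{lemma}\label{key}
Under \textbf{Condition 1}, for $u\ge1$, $y\in\R$ and $\varepsilon>0$,
\begin{align}
\|(M-A)/W\|_{L^2}&\lesssim\Lambda/u^2,\label{ka}\\
P(|A-y|\le\varepsilon W)&\le9\,\varepsilon\Lambda,\label{kb}\\
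\Delta&\lesssim(u^{-2}+\E\kappa)^{2/3}.\label{kc}
\end{align}
The implied constants are absolute.
\end{lemma}

Anti-concentration relative to the gradient, as in (\ref{kb}), was used by Kane \cite{Kane} for Gaussian polynomials.

\medskip
\begin{proof}
The ratio $W^2/\sigma^2$ is an average of $G'(Z(p))G'(Z(p'))$ under the probability measure $\sigma^{-2}C(p-p')\,dp\,dp'$. By Jensen's and H\"older's inequalities,
\begin{equation}\label{jensen}
\|(W/\sigma)^{\pm2}\|_{L^r}\le\|G'(\zeta)^{\pm1}\|_{L^{2r}}^2<\infty,\qquad r\ge1 .
\end{equation}
The functions of $Z(p)$ differentiated below are locally Lipschitz, with derivatives of at most exponential growth. With (\ref{jensen}), this justifies the chain rule and the use of (\ref{div}).

Since $C\ge0$, every function $g$ with $|g|\le G'$ satisfies
\begin{equation}\label{dom}
\Big\|\int_{D_T}g(Z(p))\,e_p^{\otimes j}\,dp\Big\|^2\le Q_j,\qquad j=1,2 .
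\end{equation}
In particular, by (\ref{G}),
\begin{equation}\label{hess}
\|\nabla W\|\le\|\nabla^2A\|\le2u\sqrt\kappa\,W .
\end{equation}

\emph{Proof of (\ref{ka}).} The function
\[
f(z)=\frac1{\phi(z)}\int_z^\infty(\I_{w\ge u}-G(w))\,\phi(w)\,dw
\]
solves Stein's equation $zf(z)-f'(z)=\I_{z\ge u}-G(z)$. Since $\E G(\zeta)=\oPhi(u)$,
\[
f(z)=\begin{cases}
G(z)\int_0^\infty e^{-(2u-z)w-w^2/2}\,dw,& z\le u,\\[3pt]
\int_0^\infty(1-G(z+w))\,e^{-zw-w^2/2}\,dw,& z\ge u .
\end{cases}
\]
In the first case, $2u-z\ge u$. In the second, $G'(z+w)=G'(z)e^{uw/2}$ and $|1-G(z+w)|\lesssim u^{-1}G'(z)e^{uw/2}$. Estimating these integrals and their derivatives in $z$ gives
\[
|f|\lesssim u^{-2}G',\qquad |f'|\lesssim u^{-1}G' .
\]
Put $V=\int_{D_T}f(Z(p))\,e_p\,dp$. Then $\delta(V)=M-A$, and (\ref{dom}) gives
\[
\|V\|\lesssim u^{-2}W,\qquad\|\nabla V\|\lesssim u^{-1}\sqrt\kappa\,W .
\]
By (\ref{div}),
\[
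\frac{M-A}{W}=\delta(V/W)-\frac{\langle\nabla W,V\rangle}{W^2}.
\]
We have $\|V/W\|\lesssim u^{-2}$. By (\ref{hess}), both $\|\nabla(V/W)\|$ and the last term are $O(u^{-1}\sqrt\kappa)$. The inequality in (\ref{div}) now yields (\ref{ka}).

\emph{Proof of (\ref{kb}).} The unit vector $U=\nabla A/W$ satisfies $\|\nabla U\|\le\|\nabla^2A\|/W\le2u\sqrt\kappa$, so $\|\delta(U)\|_{L^2}\le2\Lambda$. For $F=(A-y)/(\varepsilon W)$,
\[
\langle\nabla F,U\rangle=\frac1\varepsilon-F\,\frac{\langle\nabla W,U\rangle}{W}.
\]
Divide by $1+F^2$, take expectations, and use that $\delta$ is the adjoint of $\nabla$:
\[
\frac1\varepsilon\,\E\frac1{1+F^2}
=\E[\arctan(F)\,\delta(U)]+\E\Big[\frac{F}{1+F^2}\frac{\langle\nabla W,U\rangle}{W}\Big]
\le\pi\Lambda+u\,\E\sqrt\kappa .
\]
Thus $P(|F|\le1)\le2(\pi+1)\varepsilon\Lambda$.

\emph{Proof of (\ref{kc}).} If $\I_{M\le y}\ne\I_{A\le y}$, then $|A-y|\le|M-A|$. By (\ref{ka}), (\ref{kb}) and Chebyshev's inequality,
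\[
\Delta\lesssim\varepsilon\Lambda+\frac{\Lambda^2}{u^4\varepsilon^2}.
\]
It remains to choose $\varepsilon$ with $\varepsilon\Lambda=(\Lambda/u)^{4/3}$.
\end{proof}

\begin{theorem}\label{red}
Assume \textbf{Conditions 1} and \textbf{2(i)}. Suppose that $u(T)\to\infty$ and that, for some $\eta>0$ and all large $T$,
\begin{equation}\label{range}
\sigma^2(T)\ge|D_T|\,e^{(1/2+\eta)u^2(T)} .
\end{equation}
Then $\Delta(T)\to0$. These assumptions hold under \textbf{Conditions 1--3}, and in that case, for large $T$,
\begin{equation}\label{rate}
\Delta(T)\lesssim\Big(u^{-2}(T)+\sup_{B_T}C\Big)^{2/3}.
\end{equation}
\end{theorem}

\begin{proof}
For the first assertion, it suffices by (\ref{kc}) to prove that $\kappa\to0$ in probability. Put
\[
m=\|\E\nabla A\|=\sigma\,\E G'(\zeta)\asymp\sigma\phi(u),
\]
so that $\E W\ge m$. Fix $\varepsilon>0$ with $14\sqrt\varepsilon<\eta$. Let $N_\varepsilon$ be the contribution to $Q_1$ of the pairs with $C(p-p')>\varepsilon$. Then $\kappa\le\varepsilon+N_\varepsilon/W^2$. By \textbf{Condition 2(i)}, these pairs have measure $O(|D_T|)$. From (\ref{G}) and (\ref{range}),
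\begin{equation}\label{near}
\E N_\varepsilon\lesssim|D_T|\,u^2\phi(u)\lesssim u^2e^{-\eta u^2}m^2 .
\end{equation}

We bound $W$ from below by combining the second moment method with concentration, as in \cite{Frieze}. Applying (\ref{price}) to the remaining pairs gives $\E W^2\le2e^{4\varepsilon u^2}m^2$ for large $T$. By the Paley--Zygmund inequality,
\[
P(W\ge m/2)\ge\tfrac18e^{-4\varepsilon u^2}.
\]
On the other hand, $\|\nabla\log W\|\le2u$ by (\ref{hess}). The upper tail bound in (\ref{conc}) therefore forces $\E\log W\ge\log m-6\sqrt\varepsilon\,u^2$ for large $T$. The lower tail bound then gives
\[
P\big(W\ge m\,e^{-7\sqrt\varepsilon\,u^2}\big)\to1 .
\]
With (\ref{near}), this shows that $N_\varepsilon/W^2\to0$ in probability. Since $\varepsilon$ is arbitrarily small, $\kappa\to0$ in probability.

Now assume \textbf{Conditions 1--3}. For large $T$, $\sigma^2/|D_T|\ge T^{\delta_1}\ge e^{u^2}$, so (\ref{range}) holds. Let $N$ be the contribution to $Q_1$ of the pairs with $p-p'\notin B_T$. Their measure is $O(|D_T|T^{\beta_1+\gamma d\beta_2})=O(T^{\beta_1-\delta_1}\sigma^2)$. Moreover, $\|G'(\zeta)^{\pm1}\|_{L^4}=e^{O(u^2)}=T^{o(1)}$. By Minkowski's inequality and (\ref{jensen}),
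\begin{equation}\label{N}
\|N\|_{L^2}\le T^{\beta_1-\delta_1+o(1)}\sigma^2,\qquad
\|W^{-2}\|_{L^2}\le T^{o(1)}\sigma^{-2}.
\end{equation}
Since $\kappa\le\sup_{B_T}C+N/W^2$, we obtain
\begin{equation}\label{kappa}
\E\kappa\le\sup_{B_T}C+o(u^{-2}),
\end{equation}
and (\ref{rate}) follows from (\ref{kc}).
\end{proof}

\section{Limit laws of the first Minkowski functional with moving level}\label{slaws}

\begin{theorem}\label{laws}
Suppose that $(M(T)-b_T)/a_T$ converges in distribution to $Y$ along a sequence $T\to\infty$, for some $a_T>0$ and $b_T\in\R$.
\begin{itemize}
\item[(i)] Under the assumptions of Theorem \ref{red}, and in particular under \textbf{Conditions 1--3}, the law of $Y$ belongs to $\mathcal C$. Its left tail is sub-Gaussian. If it is symmetric, it is normal or degenerate. If it is infinitely divisible, its L\'evy measure vanishes on $(-\infty,0)$.
\item[(ii)] Under \textbf{Conditions 1--3}, if $\Theta(T)$ is bounded, then $\E Y^2<\infty$.
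\end{itemize}
\end{theorem}

\begin{proof}
By Theorem \ref{red}, $(A(T)-b_T)/a_T$ also converges to $Y$.

(i) The integral $A(T)$ is an $L^2$ limit of Riemann sums, which are convex functions of Gaussian vectors. Hence the laws of $A(T)$ and $Y$ belong to $\mathcal C$. Write $Y=\chi(\zeta)$ in law, and put $s=\chi(1)-\chi(0)$. Convexity gives $\chi(-y)\ge\chi(0)-sy$ for $y\ge0$, so
\begin{equation}\label{left}
P(Y<\chi(0)-sy)\le\Phi(-y).
\end{equation}
If $Y$ is symmetric about a point, then $\chi(y)+\chi(-y)$ is constant, and $\chi$ is affine. If $Y$ is infinitely divisible and its L\'evy measure charges $(-\infty,-\varepsilon)$, then $Y$ has an independent compound Poisson component with jumps below $-\varepsilon$. This gives $P(Y<-y)\ge e^{-O(y\log y)}$, contradicting (\ref{left}).

(ii) By (\ref{kappa}), $\Lambda$ is bounded. By (\ref{price}) and (\ref{N}), $\E W^2\le e^{4\Theta}m^2+\E N\lesssim m^2$. Thus $P(W\ge m/2)\ge c$ for some $c>0$. Taking a small fixed $\varepsilon$ in (\ref{kb}), we obtain
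\[
P(|A-b_T|>\varepsilon m/2)\ge c/2 .
\]
Tightness of $(A-b_T)/a_T$ now implies $m\lesssim a_T$. By the Poincar\'e inequality, $\Var A\le\E W^2\lesssim a_T^2$. Fatou's lemma, applied to the difference of two independent copies, shows that $Y$ has finite variance.
\end{proof}

\section{Sojourn functionals for a class of seasonal random fields}\label{scon}
In this section the level is given, and a field is constructed for it. Put $v(T)=u^2(T)$, and let $M_\theta(T)$ be the sojourn measure above $\theta u(T)$.

\medskip
\noindent\textbf{Condition 4.} For some $T_0>1$, the function $u$ is continuous, non-decreasing and at least one on $[T_0,\infty)$, and $u^2(T)/\log T$ is non-increasing there.

\medskip
This condition implies
\begin{equation}\label{slow}
1\le\frac{v(T')}{v(T)}\le\frac{\log T'}{\log T},\qquad T'\ge T\ge T_0 .
\end{equation}
\textbf{Conditions 3--4} hold if $v(T)=g(\log T)$, where $g$ is non-negative, concave and unbounded on $[0,\infty)$, and $g(y)=o(y)$. They therefore allow arbitrarily slow growth.

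Let $R_k$, $k\ge2$, be non-negative $C^\infty$ covariance functions on $\R$, of period one and not identically zero. Let $T_0=T_1<T_2<\cdots$ satisfy
\begin{equation}\label{growth}
v(T_k)\ge2^k\,v(T_{k-1})^2\Big(1+\max_{0\le j\le k}\|R_k^{(j)}\|_\infty\Big),\qquad k\ge2 .
\end{equation}
Put $k(L)=k$ for $L\in[T_k,T_{k+1})$. Let $\nu$ be the measure on $[T_2,\infty)$ with $\nu([L,\infty))=1/v(L)$, and define
\begin{equation}\label{cov}
\begin{split}
C(x,t)&=c_0\,\Gamma_1(x,t)+\int_{T_2}^\infty R_{k(L)}(t)\,\Gamma_L(x,t)\,\nu(dL),\\
\Gamma_L(x,t)&=\exp\big(-\|x\|^2/L^{2\gamma+2}-t^2/L^2\big).
\end{split}
\end{equation}
By (\ref{growth}), the integral is at most $1/2$, and we choose $c_0$ so that $C(0)=1$. Then $C$ is a strictly positive $C^\infty$ covariance function satisfying \textbf{Conditions 1} and \textbf{2(i)}. The component indexed by $L$ is a weak periodic pattern that persists for a time of order $L$.

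\begin{theorem}\label{transfer}
Let $u$ satisfy \textbf{Conditions 3--4}, and let $Z$ have covariance (\ref{cov}). If each $T_k$ is large enough, then \textbf{Condition 2(ii)} holds for all $\delta_1,\delta_2\in(0,1)$, and the following hold with $k=k(T)$.
\begin{itemize}
\item[(i)] As $T\to\infty$, $\Theta(T)\le c\,r_k+o(1)$, where $r_k=\max_{j\le k+1}R_j(0)$ and $c$ depends only on $\beta_1,\beta_2,\gamma$.
\item[(ii)] Put $\lambda=v(T)/v(T_{k+1})$ and $R=(1-\lambda)R_k+\lambda R_{k+1}$. For each $T\ge T_2$, the field $Z$ can be coupled with a centered Gaussian process $X$ of covariance $R$ so that, for all $\theta\in[1/k,k]$,
\begin{equation}\label{coupling}
\Big\|\frac{M_\theta(T)}{\E M_\theta(T)}-\int_0^1e^{\theta X(s)-\theta^2R(0)/2}\,ds\Big\|_{L^2}\le e^{-k}.
\end{equation}
\end{itemize}
\end{theorem}

\begin{proof}
Let $T\in[T_k,T_{k+1})$. We write $o_k(1)$ for a quantity bounded by a function of $(k,T)$ that tends to zero as $T\to\infty$ with $k$ fixed. This function must not depend on $\theta\in[1/k,k]$, on the points involved, or on the sequence $(T_j)$ subject to (\ref{growth}). Such a quantity can be made as small as we wish, for all $T\ge T_k$, by the choice of $T_k$.

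From (\ref{growth}),
\begin{equation}\label{tail}
v(T)\int_{T_{k+2}}^\infty R_{k(L)}(0)\,\nu(dL)\le\frac1{v(T)},\qquad
\frac{v(T)}{v(T_{k+2})}\le\frac1{v(T)} .
\end{equation}
Split (\ref{cov}) at $L=T^\varepsilon$, where $0<\varepsilon<1$ and $T^\varepsilon\ge T_0$. By (\ref{slow}) and (\ref{tail}),
\begin{equation}\label{upper}
v(T)\,C(p)\le v(T)\,\Gamma_{T^\varepsilon}(p)+\frac{r_k}{\varepsilon}+\frac1{v(T)} .
\end{equation}
For $\varepsilon$ small in terms of $\beta_1,\beta_2,\gamma$, the first term on the right tends to zero uniformly on $B_T$. This proves (i).

For (ii), let $U(p,s)$ be a stationary centered Gaussian field on $\R^{d+1}\times\R$ with covariance $\int_T^{T_{k+2}}\Gamma_L(p)R_{k(L)}(s)\,\nu(dL)$. Note that
\[
v(T)\int_T^{T_{k+2}}R_{k(L)}\,\nu(dL)=R-\frac{v(T)}{v(T_{k+2})}R_{k+1}.
\]
We may therefore take
\[
Z(p)=U(p,t)+\widetilde Z(p),\qquad X(s)=u(T)\,U(0,s)+\widetilde X(s),
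\]
where $U,\widetilde Z,\widetilde X$ are independent, and the last two carry the remaining covariances.

We distinguish three ranges of $L$. For $L\ge T\log T$, we have $\Gamma_L=1+o(1)$ uniformly on $D_T$ and on $D_T-D_T$. By (\ref{slow}), $v(T)\,\nu([T/\log^2T,\,T\log T])\to0$. For $L\le T/\log^2T$ and $|t|\ge T/\log T$, we have $\Gamma_L(x,t)\le e^{-\log^2T}$. Together with (\ref{tail}), these facts give, for $p,p'\in D_T$,
\begin{align}
v(T)\,C(p-p')&=R(t-t')+o_k(1)\quad\mbox{if }|t-t'|\ge T/\log T,\label{c1}\\
u(T)\Cov(Z(p),X(s))&=R(t-s)+o_k(1).\label{c2}
\end{align}

Put $w=\theta u(T)$. The bivariate normal formula (equation (10.8.3) in \cite{CL}) and Mills' ratio give, as $w\to\infty$,
\begin{align}
\frac{P(\zeta\ge w,\zeta_r\ge w)}{\oPhi(w)^2}
&=1+\frac{\phi(w)^2}{\oPhi(w)^2}\int_0^r\frac{e^{w^2s/(1+s)}}{\sqrt{1-s^2}}\,ds=e^{w^2r}+o(1),\label{m1}\\
\frac{\oPhi(w-y)}{\oPhi(w)}&=e^{wy}+o(1),\label{m2}
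\end{align}
uniformly for bounded $w^2r$ and $wy$. Denote by $\overline M$ and $J$ the two variables in (\ref{coupling}), and put $I=\int_0^1e^{\theta^2R(s)}\,ds$. By periodicity, $\E J^2=I$. Next,
\[
\E\big[e^{\theta X(s)-\theta^2R(0)/2}\,\I_{Z(p)\ge w}\big]=\oPhi\big(w-\theta\Cov(Z(p),X(s))\big),
\]
so (\ref{c2}) and (\ref{m2}) give $\E[\overline MJ]=I+o_k(1)$.

Finally, $\E\overline M^2$ is the average over $D_T\times D_T$ of the left-hand side of (\ref{m1}), at $r=C(p-p')$. The pairs with $|t-t'|\le\sqrt T$ contribute at most $2T^{-1/2}/\oPhi(ku(T))$, which is $o_k(1)$ by \textbf{Condition 3}. On the other pairs, $w^2r$ is bounded in terms of $k$, by (\ref{upper}) with $\varepsilon=1/4$. Those with $|t-t'|<T/\log T$ form a fraction at most $2/\log T$, and (\ref{c1}) applies to the rest. Hence $\E\overline M^2=I+o_k(1)$. It follows that $\E(\overline M-J)^2=o_k(1)$, which proves (ii).

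Since $C\ge0$, (\ref{c1}) also gives $v(T)\sigma^2(T)/|D_T|^2\ge\int_0^1R(s)\,ds+o_k(1)$. This exceeds $1/\log T$ if $T_k$ is large enough. Thus $\sigma^2(T)\ge|D_T|^2T^{-o(1)}$, and \textbf{Condition 2(ii)} follows.
\end{proof}

\subsection{Example 1: lognormal limits}
Let all the $R_k$ be equal to a constant $s^2>0$. By Theorem \ref{transfer}, $M(T)/\E M(T)$ converges in distribution to $e^{s\zeta-s^2/2}$, and $\limsup\Theta(T)\le c\,s^2$. Thus, in Theorem 4 of \cite{LR}, the hypothesis $\Theta(T)\to0$ cannot be replaced by $\limsup\Theta(T)\le\varepsilon$ for any $\varepsilon>0$. The mechanism here is the one found for maxima in \cite{MY}.

\subsection{Example 2: stable limits}
Fix a non-negative $C^\infty$ covariance function $\varrho$ on $\R$, supported in $[-1,1]$ and non-increasing on $[0,\infty)$, with $\varrho(0)=1$. The normalized convolution square of a smooth, even, unimodal bump has these properties.

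The next lemma is a continuous-parameter version of the limit theorems in \cite{BKL,BBM}. Step 3 of its proof uses Berman's device of conditioning on a high value \cite{Berman92}.

\begin{lemma}\label{rem}
Fix $\theta>0$, $\theta\ne1/2$. Let the integer $k\to\infty$, $\mu\in[0,1]$ and $\ell\sim\theta\sqrt{2\log k}$ depend on a parameter $T\to\infty$. Put
\[
\varrho_*(t)=(1-\mu)\varrho(t)+\mu\,\varrho\big((k+1)t/k\big).
\]
Let $\xi$ be a centered Gaussian process on $[0,k]$ with covariance $\varrho_*(\operatorname{dist}(t,t'))$, where the distance is taken either on the line or on the circle of length $k$. Let
\[
J=\frac1k\int_0^ke^{\ell\xi(t)-\ell^2/2}\,dt .
\]
Then there are $a\ge k^{-O(1)}$ and $b\in\R$, depending on $T$, such that $(J-b)/a$ converges in distribution. The limit is standard normal if $\theta<1/2$. If $\theta>1/2$, it is a non-degenerate stable law of index $1/\theta$ whose L\'evy measure is carried by $(0,\infty)$.
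\end{lemma}

\begin{proof}
The function $\varrho_*$ vanishes outside $[-1,1]$ and converges to $\varrho$ with all its derivatives. Also, $1-\varrho_*(t)\asymp t^2$ on $[-1,1]$.

Let $\theta<1/2$, and put $a^2=\Var J=k^{-1+2\theta^2+o(1)}$. Splitting $[0,k]$ into unit intervals gives $J=\sum_{j\le k}J_j$. The $J_j$ are identically distributed and have a dependency graph of degree two. For $2<r\le3$, Theorem 2.7 of \cite{CS} bounds the Kolmogorov distance between $(J-1)/a$ and $\zeta$ by a constant times $k\,a^{-r}\E J_1^r$. By Jensen's inequality, $\E J_1^r\le k^{-r+r(r-1)\theta^2+o(1)}$. The bound is thus at most $k^{(r-2)(r\theta^2-1/2)+o(1)}$, which tends to zero for $r$ close to $2$.

Let now $\theta>1/2$. Define $h>0$ by $k\phi(h)=1$, and put $\theta_*=\ell/h\to\theta$ and $H(t)=h(\xi(t)-h)$. Then $J=aS$, where
\begin{equation}\label{S}
S=h\int_0^ke^{\theta_*H(t)}\,dt,\qquad a=\frac{e^{\ell h-\ell^2/2}}{kh}=k^{-(1-\theta)^2+o(1)} .
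\end{equation}
By (\ref{tilt}), the density of $H(t)$ is
\begin{equation}\label{dens}
(kh)^{-1}e^{-w-w^2/(2h^2)} .
\end{equation}
Fix $n\ge1$. Write $S=S^-+S^0+S^+$, according to whether $H(t)<-n$, $|H(t)|\le n$ or $H(t)>n$.

\emph{Step 1: high values.} By Rice's formula \cite{CL}, the mean number of upcrossings of a level $y$ per unit time is $(-\varrho_*''(0)/2\pi)^{1/2}\phi(y)$. Hence
\begin{equation}\label{Splus}
P(S^+\ne0)\lesssim k\,\phi(h+n/h)\le e^{-n}.
\end{equation}

\emph{Step 2: low values.} Put $\overline H_t=(H(0)+H(t))/2$. Values of $\xi$ at distance more than one are independent, so
\[
\Var S^-\le2kh^2\int_0^1\E\big[e^{2\theta_*\overline H_t}\,\I_{\overline H_t<-n}\big]\,dt .
\]
The density of $(\xi(0)+\xi(t))/2$ at $y$ is at most $\sqrt2\,\phi(y)e^{-y^2(1-\varrho_*(t))/4}$. Therefore, for some $c>0$, the density of $\overline H_t$ at $w$ is at most
\[
\sqrt2\,(kh)^{-1}e^{-w}\big(e^{-ch^2t^2}+\I_{w<-h^2/2}\big).
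\]
Integration in $w$ and $t$ gives
\begin{equation}\label{Sminus}
\limsup_{T\to\infty}\Var S^-\lesssim e^{-(2\theta-1)n}.
\end{equation}

\emph{Step 3: intermediate values.} Put $\omega^2=-\varrho''(0)$, with $\omega>0$, and
\[
\psi(w)=e^{\theta w}\,\I_{|w|\le n},\qquad F_n(z)=\frac1\omega\int_\R\psi(z-s^2/2)\,ds .
\]
Define $\psi_*$ like $\psi$, with $\theta_*$ in place of $\theta$. We claim that
\begin{equation}\label{Szero}
\E e^{iyS^0}\to\exp\Big(\frac{\omega}{\sqrt{2\pi}}\int_\R\big(e^{iyF_n(z)}-1\big)e^{-z}\,dz\Big).
\end{equation}
In this step, constants may depend on $n$. Let $l=\lfloor\sqrt k\rfloor$. Place $\lfloor k/(l+1)\rfloor$ intervals of length $l$ in $[0,k]$, each followed by a gap of length one. Their contributions to $S^0$ are independent copies of $B=h\int_0^l\psi_*(H(t))\,dt$. By (\ref{dens}), the rest of $S^0$ has mean $O(k^{-1/2})$.

The function $\Psi(z)=(e^{iyz}-1)/z$, with $\Psi(0)=iy$, is bounded and Lipschitz. Since $\E e^{iyB}-1=\E[B\Psi(B)]$,
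\begin{equation}\label{palm}
\E e^{iyB}-1=\frac1k\int_0^l\int_{-n}^n\psi_*(w)\,e^{-w-w^2/(2h^2)}\,\E[\Psi(B)\mid H(t)=w]\,dw\,dt .
\end{equation}
Take $t\in[1,l-1]$ and condition on $H(t)=w$. The part of $B$ coming from outside $[t-1,t+1]$ keeps its law, and has mean $O(l/k)$. The other part is $\int_{-h}^h\psi_*(H(t+s/h))\,ds$, whose conditional law does not depend on $t$. With $r=\varrho_*(s/h)$,
\[
H(t+s/h)=rw-h^2(1-r)+h\big(\xi(t+s/h)-r\xi(t)\big),
\]
and the last term is independent of $\xi(t)$. For fixed $s$, this variable differs by $o(1)$ in $L^2$ from
\[
w+\omega s\zeta-\omega^2s^2/2,\qquad\mbox{where }\zeta=\xi'(t)/\|\xi'(t)\|_{L^2}.
\]
For $s\ne0$ the latter variable has a density, so the two jumps of $\psi$ do not affect the limit. For $|s|\le h$, the conditional mean of $H(t+s/h)$ is at most $n-cs^2$, and its conditional variance is $O(s^2)$. The conditional mean of $\psi_*(H(t+s/h))$ is therefore $O(e^{-c's^2})$, with $c'>0$. By dominated convergence, $B$ converges in conditional law to
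\[
\int_\R\psi(w+\omega s\zeta-\omega^2s^2/2)\,ds=F_n(w+\zeta^2/2).
\]
From (\ref{palm}), with the substitution $z=w+s^2/2$,
\begin{align*}
\frac kl\big(\E e^{iyB}-1\big)&\to\int_\R\int_\R\psi(w)e^{-w}\phi(s)\,\Psi\big(F_n(w+s^2/2)\big)\,ds\,dw\\
&=\frac{\omega}{\sqrt{2\pi}}\int_\R F_n(z)\,\Psi(F_n(z))\,e^{-z}\,dz .
\end{align*}
This proves (\ref{Szero}).

\emph{Step 4: removal of the truncation.} As $n\to\infty$, $F_n(z)$ increases to $F(z)=\omega^{-1}\sqrt{2\pi/\theta}\,e^{\theta z}$. Since $\theta>1/2$, the function $\min(1,F^2(z))e^{-z}$ is integrable. Shift the limit law in (\ref{Szero}) by $-m_n$, where $m_n=\omega(2\pi)^{-1/2}\int\sin(F_n(z))e^{-z}\,dz$. By dominated convergence, the shifted law tends to the law with characteristic exponent
\[
\frac{\omega}{\sqrt{2\pi}}\int_\R\big(e^{iyF(z)}-1-iy\sin F(z)\big)e^{-z}\,dz .
\]
Its L\'evy measure is a positive multiple of $w^{-1-1/\theta}\,dw$ on $(0,\infty)$, so it is the required stable law. By (\ref{Splus}) and (\ref{Sminus}), $S-\E S^--m_n$ converges to this law if $n=n(T)\to\infty$ slowly enough.
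\end{proof}

\begin{theorem}\label{main}
Let $u$ satisfy \textbf{Conditions 3--4}, and let $\Omega(T)\to\infty$. There is a field satisfying \textbf{Conditions 1--2}, with strictly positive $C^\infty$ covariance, such that $\Theta(T)=o(\Omega(T))$ for all $\beta_1,\beta_2\in(0,1)$, and with the following property. For each $\theta>0$, $\theta\ne1/2$, there are $a_T>0$ and $b_T$ such that
\[
\frac{M_\theta(T)-b_T}{a_T}
\]
converges in distribution as $T\to\infty$. The limit is standard normal if $\theta<1/2$. It is a non-degenerate stable law of index $1/\theta$, totally skewed to the right, if $\theta>1/2$.
\end{theorem}

\begin{proof}
Apply Theorem \ref{transfer} with
\[
R_k(t)=2\log k\sum_{j\in\mathbb Z}\varrho(k(t-j)),
\]
taking $T_k$ so large that $\Omega(T)\ge k$ for $T\ge T_k$. Since $r_k=2\log(k+1)$, part (i) gives $\Theta(T)=o(\Omega(T))$.

In part (ii), the process $\xi(t)=X(t/k)/\sqrt{R(0)}$ is of the form considered in Lemma \ref{rem}, on the circle. The integral in (\ref{coupling}) equals $J$, with $\ell=\theta\sqrt{R(0)}\sim\theta\sqrt{2\log k}$. The error $e^{-k}$ in (\ref{coupling}) is $o(a)$. The result follows with $a_T=a\,\E M_\theta(T)$ and $b_T=b\,\E M_\theta(T)$.
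\end{proof}

\begin{corollary}\label{iff}
Let $u$ satisfy \textbf{Conditions 3--4}. A non-degenerate stable law of index $\alpha\in(0,2)$ is the limit of $(M(T)-b_T)/a_T$, for some $a_T>0$, $b_T\in\R$ and some field satisfying \textbf{Conditions 1--2}, if and only if it is totally skewed to the right. The field can be chosen with $\Theta(T)=o(\Omega(T))$ for any given $\Omega(T)\to\infty$, but never with $\Theta(T)$ bounded.
\end{corollary}

\begin{proof}
Apply Theorem \ref{main} to the level $\alpha u$, with $\theta=1/\alpha$. All totally right-skewed stable laws of a given index are increasing affine images of each other. The two negative statements follow from Theorem \ref{laws}.
\end{proof}

\begin{remark}
The field of Theorem \ref{main} also shows the freezing transition at $\theta=1$. If $1/2<\theta<1$, then $\E(S^0+S^+)$ is bounded by (\ref{dens}), so $S-\E S$ is tight by (\ref{Sminus}). If $\theta>1$, then $\E(S^-+S^0)$ is bounded for each $n$, so $S$ is tight by (\ref{Splus}). In view of (\ref{S}), $M_\theta(T)/\E M_\theta(T)$ tends in probability to $1$ in the first case, and to $0$ in the second. At every fixed level, the same field satisfies the central limit theorem of \cite{LR}, Theorem 2.
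\end{remark}

\subsection{Example 3: monotone covariance functions}
Along a sequence of windows, neither periodicity nor \textbf{Condition 4} is needed.

\begin{theorem}\label{mono}
Let $u$ satisfy \textbf{Condition 3}. There are a field satisfying \textbf{Conditions 1--2}, whose covariance decreases in $\|x\|$ and in $|t|$, and a sequence $T_k\to\infty$, such that the convergence statements of Theorem \ref{main} hold along $T=T_k$.
\end{theorem}

\begin{proof}
Choose $T_1>1$ with $v(T_1)\ge1$. For $k\ge2$, require $T_k\ge T_{k-1}^2$ and $v(T_k)\ge2^{k+1}v(T_{k-1})^2\log k$. Define
\[
C(x,t)=\frac{c_0}{(1+\|x\|^2)^{1/4}(1+t^2)^{1/4}}+\sum_{k\ge2}\frac{2\log k}{v(T_k)}\,\varrho\Big(\frac{kt}{T_k}\Big)\Gamma_{T_k}(x,0),
\]
with $c_0\ge1/2$ such that $C(0)=1$. \textbf{Conditions 1} and \textbf{2(i)} hold, and the first term gives \textbf{Condition 2(ii)} with $\delta_1=\delta_2=1/3$.

Write $Z=\sum_{k\ge1}Z_k$, with independent fields corresponding to these terms. For $T=T_k$, the process $X(s)=u(T)Z_k(0,Ts)$ has covariance $R(s)=2\log k\,\varrho(ks)$. The terms with index greater than $k$ contribute at most $1/v(T)$ to $v(T)C$. For $|t|\ge\sqrt T$, the first term contributes at most $v(T)T^{-1/4}$, and the terms with indices $2,\dots,k-1$ vanish. Hence, for $p,p'\in D_T$,
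\begin{align*}
v(T)\,C(p-p')&=R((t-t')/T)+o_k(1)\quad\mbox{if }|t-t'|\ge\sqrt T,\\
u(T)\Cov(Z(p),X(s))&=R(t/T-s)+o_k(1).
\end{align*}
Use these in place of (\ref{c1})--(\ref{c2}), and discard the pairs with $|t-t'|<\sqrt T$ as before. By (\ref{m1})--(\ref{m2}), each of $\E\overline M^2$, $\E[\overline MJ]$ and $\E J^2$ equals $\int_0^1\int_0^1e^{\theta^2R(s-s')}\,ds\,ds'+o_k(1)$. Thus (\ref{coupling}) holds at $T=T_k$ if $T_k$ is large enough. Lemma \ref{rem}, on the line and with $\mu=0$, completes the proof.
\end{proof}

\section{Sojourn functionals for spherical random fields}\label{ssph}
The last section of \cite{LR} concerns the restriction of $Z$ to the unit sphere $\mathbb S_{d-1}(1)$. Replace $D_T$ by $\mathbb S_{d-1}(1)\times[0,T]$, endowed with the product of the surface and Lebesgue measures, and put $\gamma=0$. Condition L of \cite{LR} states that
\[
\sup_{\|x\|\le2}C(x,t)\to0\quad(t\to\infty),\qquad
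\frac{\sigma^2(T)}{T^{1+\delta_1}}\to\infty\quad\mbox{for some }\delta_1\in(0,1).
\]

Lemma \ref{key} does not use the form of the window. Theorems \ref{red} and \ref{laws} use it only to bound the measure of the pairs with $C(p-p')>\varepsilon$, and of those with $p-p'\notin B_T$. Under Condition L, these measures are $O(T)$ and $O(T^{1+\beta_1})$, as required. Section \ref{scon} uses only that the window has mass of order $T^{1+\gamma d}$, that time is uniformly distributed on $[0,T]$, and that $\|x\|=O(T^\gamma)$. Hence Theorems \ref{red}--\ref{mono} and Corollary \ref{iff} hold on the sphere, with Condition L in place of \textbf{Condition 2}. They describe in the same way how far the covariance hypothesis in Theorem 6 of \cite{LR} can be relaxed.

\end{document}
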